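# Projected solutions of generalized quasivariational problems in normed spaces: blow-up curves and barrelledness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellani, Giuli, Milasi and Scopelliti proved that, in a Banach space, a generalized quasivariational inequality with a norm-to-weak\* upper semicontinuous operator and compact continuous convex constraints has a projected solution. We show that their theorem holds in a normed space if and only if the space is barrelled. In every other normed space it fails for a linear, symmetric and monotone operator and a segment-valued contraction. We also decide the question for each single operator. Let the operator have nonempty weak\*-compact convex values and be upper hemicontinuous along a dense subspace. Then the problem is solvable for all admissible constraints if and only if there is no curve, with compact closure free of zeros of the operator, along which the least norm of its values tends to infinity. For quasimonotone operators of this kind, the condition amounts to local boundedness away from the zeros. An application to quasioptimization is given.

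*Keywords:* Generalized quasivariational inequality; Projected solution; Barrelled space; Continuous selection; Quasioptimization

## 1. Introduction

Let $X$ be a real normed space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Given $\Phi:X\rightrightarrows X^*$ and $D\subseteq X$, a point $y\in D$ solves the generalized variational inequality $GVI(\Phi,D)$ if
$$\exists y^*\in\Phi(y)\ \text{ with }\ \langle y^*,z-y\rangle\ge 0,\quad \forall z\in D .$$
In the quasivariational problem $GQVI(\Phi,K)$ of Chan and Pang [2], the feasible set is given by a map $K:C\rightrightarrows X$ on a set $C\subseteq X$, and one looks for an $x$ that solves $GVI(\Phi,K(x))$. To deal with maps that leave $C$, Aussel, Sultana and Vetrivel [3] call $x\in C$ a *projected solution* if there is $y\in X$ such that

- $x$ is a point of $C$ nearest to $y$;
- $y$ solves $GVI(\Phi,K(x))$.

Existence has been studied in finite dimension [3–5] and in infinite dimension [6–8]. Our starting point is the following result of Castellani, Giuli, Milasi and Scopelliti, which needs neither monotonicity nor norm continuity of $\Phi$.

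**Theorem A** ([1, Theorem 3.1]). *Let $X$ be a Banach space and $C\subseteq X$ be nonempty, convex and approximatively compact. Let $K$ be closed and lower semicontinuous, with nonempty convex values and relatively compact range. Let $\Phi$ be norm-to-weak\* upper semicontinuous on $K(C)$, with nonempty weak\*-compact convex values. Then $GQVI(\Phi,K)$ has a projected solution.*

The proof uses completeness three times: in Michael's selection theorem, in the compactness of $\operatorname{cl}\operatorname{co}K(C)$, and in the boundedness of weak\*-compact sets. Since all feasible points lie in a compact set, one may suspect that completeness is superfluous. It is not, even for a strongly monotone linear operator.

**Example 1.1.** Let $X=c_{00}$ be the span of the unit vectors $e_0,e_1,\dots$ of $\ell_2$, and let $\Phi(y)=(4^ny_n)_{n\ge0}$. This operator is symmetric, hence norm-to-weak\* continuous. Put $v(t)=0$ for $t\le0$ and $v(2^{-n})=3\cdot2^{-n}e_n$ for $n\ge1$, and interpolate affinely. Let
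$$C=[0,e_0],\qquad K(x)=[\,v(\tfrac12-x_0),\,e_0\,].$$
The solution $y$ of $GVI(\Phi,K(x))$ minimizes $\sum4^ny_n^2$ on $K(x)$. If $x_0\ge1/2$, then $y=0$. If $x_0<1/2$, then $y_0>3/4$, because $\langle\Phi(v(t)),v(t)\rangle\ge9/2$ for $t>0$. The projection of $y$ on $C$ is $y_0e_0$, so there is no projected solution.

We determine exactly how far Theorem A extends in this direction, both for operators and for spaces.

For operators, we work in an arbitrary normed space and only require upper semicontinuity against the vectors of a dense subspace. In this class, the only obstruction to solvability for all admissible constraints is a *blow-up curve*: a curve with compact closure, free of zeros of $\Phi$, along which $\operatorname{dist}(0,\Phi(y))\to\infty$ (Theorem 3.3). Blow-up along a sequence is not an obstruction, and it is not enough to exclude convergent curves. Even in Hilbert space, the criterion gives existence for some operators that are unbounded on a segment.

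For spaces, we prove that Theorem A holds in $X$ if and only if $X$ is barrelled (Theorem 4.1).

Section 2 collects the tools. Section 3 contains the criterion for operators and a comparison with earlier work. Section 4 treats barrelled spaces, Section 5 treats quasioptimization, and Section 6 concludes.

## 2. Notations and definitions

We write $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, and $B(x,r)$ for the open ball with center $x$ and radius $r$. Closures and relative compactness always refer to $X$, not to its completion.

A nonempty set $C$ is approximatively compact if, for every $y\in X$, each sequence in $C$ that minimizes the distance from $y$ has a subsequence converging in $C$. If $C$ is also convex, the metric projection $P_C$ is upper semicontinuous with nonempty compact convex values [11]. In particular, it has closed graph and maps compact sets to compact sets.

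Michael's class $\mathcal D(X)$ [12] consists of the convex sets $A$ that contain every point of $\operatorname{cl}A$ lying in no proper closed face of $\operatorname{cl}A$. It includes all closed convex sets. We use two known results.

**Theorem 2.1** ([13]; see [1, Theorem 3.2]). *Let $M$ be a metric space and $\Gamma:M\rightrightarrows X$ be lower semicontinuous, with nonempty values in $\mathcal D(X)$ and relatively compact range. Then $\Gamma$ has a continuous selection.*

It follows that a continuous selection given on a closed subset of $M$ extends to $M$. Indeed, replacing $\Gamma$ by that selection on the closed subset preserves the hypotheses.

**Theorem 2.2** (Himmelberg [14]). *Let $M$ be a nonempty convex subset of a normed space. If $\Gamma:M\rightrightarrows M$ is upper semicontinuous with nonempty closed convex values, and its range lies in a compact subset of $M$, then $\Gamma$ has a fixed point.*

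With a pair $(C,K)$ we associate the sets
$$E=\{(x,y)\in C\times X:\ x\in P_C(y),\ y\in K(x)\},\qquad L=\pi(E),$$
where $\pi:E\to X$ is given by $\pi(x,y)=y$. Note that $L\subseteq K(C)$.

**Definition 2.1.** The pair $(C,K)$ is *admissible* if

- $C$ is nonempty, convex and approximatively compact;
- $K$ is lower semicontinuous, with nonempty values in $\mathcal D(X)$ and relatively compact range;
- $E$ is closed.

It is *standard* if, in addition, $K$ has closed graph.

A closed graph makes both $E$ and the values of $K$ closed. Hence the standard pairs are exactly those of Theorem A.

For an operator $\Phi$ with nonempty weak\*-compact convex values, put
$$\sigma(y,v)=\max_{y^*\in\Phi(y)}\langle y^*,v\rangle,\qquad \mu(y)=\min_{y^*\in\Phi(y)}\|y^*\|_* .$$
A weak\*-compact *convex* set is norm bounded even if $X$ is incomplete [15, Theorem 2.9]. Thus $\sigma(y,\cdot)$ is sublinear and continuous.

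**Definition 2.2.** Let $X_0$ be a dense linear subspace of $X$. We call $\Phi$ *$X_0$-upper hemicontinuous* on $S\subseteq X$ if its values on $S$ are nonempty, weak\*-compact and convex, and $\sigma(\cdot,v)$ is upper semicontinuous on $S$ for every $v\in X_0$. We call $\Phi$ *densely upper hemicontinuous* on $S$ if this holds for some $X_0$.

The operators of Theorem A satisfy this condition on $K(C)$ with $X_0=X$. Another example is any map $\ell_2\to\ell_2$ with continuous coordinates, for which $X_0=c_{00}$.

**Definition 2.3.** A *blow-up curve* of $\Phi$ is a continuous map $\gamma:[0,\infty)\to X$ such that $Z=\operatorname{cl}\gamma([0,\infty))$ is compact, $0\notin\Phi(z)$ for all $z\in Z$, and $\mu(\gamma(t))\to\infty$ as $t\to\infty$.

**Lemma 2.1.** *Let $\Phi$ be $X_0$-upper hemicontinuous on $S$, and let $y\in S$.*

(i) *If $y_n\to y$ in $S$ and $y_n^*\in\Phi(y_n)$ is a bounded sequence, then its weak\* cluster points belong to $\Phi(y)$.*

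(ii) *The function $\mu$ is lower semicontinuous on $S$.*

(iii) *If $\mu(y)>r\ge0$, there is a unit vector $v\in X_0$ with $\sigma(y,v)<-r$.*

**Proof.** A cluster point $y^*$ satisfies $\langle y^*,v\rangle\le\limsup\sigma(y_n,v)\le\sigma(y,v)$ for $v\in X_0$. By density, $\langle y^*,v\rangle\le\sigma(y,v)$ for all $v\in X$, and separation gives $y^*\in\Phi(y)$. Assertion (ii) follows from (i) and the weak\* compactness of $rB^*$. For (iii), separate $\Phi(y)$ strictly from $rB^*$ by a unit vector of $X$, and approximate it by unit vectors of $X_0$. □

**Lemma 2.2.** *Let $X$ be infinite dimensional, $Z\subseteq X$ be nonempty and compact, and $\delta=\operatorname{dist}(\cdot,Z)$.*

(i) *For $p\notin Z$, the cone $R_p=\{v: p+tv\in Z\text{ for some }t>0\}$ is nowhere dense.*

(ii) *If $V$ is nonempty, open and connected, then $V\setminus Z$ is nonempty and path connected.*

(iii) *Suppose that $h:X\to X$ maps each set $\{\delta>r\}$, $r>0$, into a bounded finite dimensional set, and that $\operatorname{dist}(h(u),N)\to0$ as $\delta(u)\to0$ for some compact set $N$. Then $h(X)$ is relatively compact.*

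**Proof.** (i) The set $R_p\cap rB$ lies in the compact set $[0,r/\delta(p)]\cdot(Z-p)$, and compact sets have empty interior.

(ii) Suppose first that $V$ is a ball, and let $p,q\in V\setminus Z$. By (i) there is $x\in V$ with $x-p\notin R_p$ and $x-q\notin R_q$. Then $[p,x]\cup[x,q]$ misses $Z$. In general, join two points by a finite chain of open balls in $V$, and note that the intersection of two consecutive balls is not contained in $Z$.

(iii) Every sequence $(u_n)$ has a subsequence along which $\delta(u_n)$ either tends to $0$ or stays away from $0$. In both cases $(h(u_n))$ has a subsequence converging in $X$. □

## 3. Existence and nonexistence results for $GQVI(\Phi,K)$

We first show that a problem without projected solutions produces a blow-up curve. Given an admissible pair, a *feasible field* is a continuous map $s:E\to X$ with $y+s(x,y)\in K(x)$ for all $(x,y)\in E$. By Theorem 2.1, for each $(x,y)\in E$ and $z\in K(x)$ there is a feasible field with $s(x,y)=z-y$.

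**Lemma 3.1.** *If $(C,K)$ is admissible, then $E$ is nonempty and compact, and every feasible field has a zero.*

**Proof.** Let $N=\operatorname{cl}K(C)$. The set $E$ is closed in the compact set $P_C(N)\times N$.

Let $s$ be a feasible field, with the empty map allowed if $E=\emptyset$. Extend $(x,y)\mapsto y+s(x,y)$ to a continuous map $g:C\times X\to X$ with $g(x,y)\in K(x)$. Theorem 2.2 applies on $C\times X$ to
$$(x,y)\mapsto P_C(g(x,y))\times\{g(x,y)\}\subseteq P_C(N)\times N .$$
At a fixed point we have $y=g(x,y)\in K(x)$ and $x\in P_C(y)$. Thus $(x,y)\in E$ and $s(x,y)=0$. □

For an integer $k\ge1$, let $\mathcal S_k$ be the set of feasible fields $s$ such that
$$\langle y^*,s(x,y)\rangle<0,\qquad\forall(x,y)\in E,\ \ \forall y^*\in\Phi(y)\cap kB^*. \tag{1}$$
Let $\mathcal S_0$ be the set of all feasible fields. The sets $\mathcal S_k$ decrease with $k$, and each is stable under convex combinations with continuous coefficients.

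**Lemma 3.2.** *Let $(C,K)$ be admissible and $\Phi$ be densely upper hemicontinuous on $L$. If there is no projected solution, then $\mathcal S_k\neq\emptyset$ for every $k\ge1$.*

**Proof.** Fix $\xi=(x,y)\in E$. The point $y$ does not solve $GVI(\Phi,K(x))$. By weak\* compactness, there are $z_1,\dots,z_r\in K(x)$ with
$$\max_{y^*\in\Phi(y)}\ \min_i\ \langle y^*,z_i-y\rangle<0 .$$
The minimax theorem gives $z\in\operatorname{co}\{z_1,\dots,z_r\}$ with $\sigma(y,z-y)<0$. Take a feasible field $s_\xi$ with $s_\xi(\xi)=z-y$.

This field satisfies the inequality in (1) on a neighborhood of $\xi$. Otherwise there would be $\xi_n=(x_n,y_n)\to\xi$ and $y_n^*\in\Phi(y_n)\cap kB^*$ with $\langle y_n^*,s_\xi(\xi_n)\rangle\ge0$, and so
$$\langle y_n^*,z-y\rangle\ge-k\|s_\xi(\xi_n)-s_\xi(\xi)\|\to0 .$$
Lemma 2.1(i) would then give $\sigma(y,z-y)\ge0$. A finite partition of unity on $E$ combines the fields $s_\xi$ into an element of $\mathcal S_k$. □

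A field in $\mathcal S_k$, $k\ge1$, can vanish only at points $(x,y)$ with $\mu(y)>k$. The two lemmas therefore give the following.

**Proposition 3.1.** *Let $(C,K)$ be admissible and $\Phi$ be densely upper hemicontinuous on $L$. If $\mu$ is bounded on $L$, then $GQVI(\Phi,K)$ has a projected solution.*

When $\mu$ is unbounded, we follow the zeros that cannot be removed as $k$ grows. The argument is modeled on Kinoshita's essential components [16].

**Theorem 3.1.** *Let $X$ be a normed space, $(C,K)$ be admissible and $\Phi$ be densely upper hemicontinuous on $X$. If $GQVI(\Phi,K)$ has no projected solution, then $\Phi$ has a blow-up curve $\gamma$ with $\operatorname{dist}(\gamma(t),L)\to0$.*

**Proof.** Put $O_0=X$ and
$$O_k=\{y\in X:\ \mu(y)>k,\ \operatorname{dist}(y,L)<1/k\},\qquad k\ge1 .$$
These sets decrease, and they are open by Lemma 2.1(ii). Their components are therefore open and path connected. The zeros of each field in $\mathcal S_k$ lie in $\pi^{-1}(O_k)$.

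Call a component $V$ of $O_k$ *$k$-essential* if every field in $\mathcal S_k$ has a zero in $\pi^{-1}(V)$. By Lemma 3.1, $X$ is $0$-essential. We claim that every $k$-essential component $V$ contains a $(k+1)$-essential one.

Suppose not, and fix $s\in\mathcal S_{k+1}$ by Lemma 3.2. Its zero set is compact, so the image of this set under $\pi$ meets only finitely many components of $O_{k+1}$. Each of them is either contained in $V$ or disjoint from $V$. Let $W_1,\dots,W_r\subseteq E$ be the preimages under $\pi$ of those contained in $V$. By assumption, for each $i$ there is $s_i\in\mathcal S_{k+1}$ without zeros in $W_i$.

The set
$$N_i=\{\xi\in E:\ 0\in[s(\xi),s_i(\xi)]\}$$
is compact. It lies in $\pi^{-1}(O_{k+1})$ because $\mathcal S_{k+1}$ is convex. Since $W_i$ is relatively closed in $\pi^{-1}(O_{k+1})$, the set $N_i\cap W_i$ is compact. Choose a continuous $\theta_i:E\to[0,1]$ equal to $1$ on $N_i\cap W_i$ and to $0$ outside the open set $W_i$. The $W_i$ are disjoint, so
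$$s'=s+\sum_{i=1}^r\theta_i\,(s_i-s)\in\mathcal S_{k+1}\subseteq\mathcal S_k .$$
On $N_i\cap W_i$ we have $s'=s_i\ne0$. On $W_i\setminus N_i$, the value of $s'$ lies in a segment that misses $0$. On the rest of $\pi^{-1}(V)$ we have $s'=s\neq0$. This contradicts the fact that $V$ is $k$-essential, and the claim is proved.

We obtain nonempty sets $V_1\supseteq V_2\supseteq\cdots$, where $V_k$ is a component of $O_k$. Pick $q_k\in V_k$, and let $\gamma$ on $[k-1,k]$ be a path in $V_k$ from $q_k$ to $q_{k+1}$. Then $\mu(\gamma(t))\to\infty$ and $\operatorname{dist}(\gamma(t),L)\to0$. Hence $\gamma([0,\infty))\cup L$ is compact. The operator has no zero on the curve, where $\mu>1$. It has no zero on $L$ either, since such a zero would give a projected solution. □

We turn to the converse. The next lemma removes the fixed point of a constant map by pushing it along a chain of balls, in the spirit of Klee [17]. The resulting map is then corrected near the compact set at which the chain accumulates.

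**Lemma 3.3.** *Let $X$, $Z$ and $\delta$ be as in Lemma 2.2. Let $B_n=B(p_{n+1},\rho_n)$, $n\ge0$, be balls such that*
$$p_n\in B_n,\qquad B_n\cap Z=\emptyset,\qquad\delta(p_n)\to0,$$
*and put $\Omega=\bigcup_nB_n$. Let $e\neq0$ with $e\notin R_{p_0}$. Then there are $\varepsilon>0$ and a continuous map $g:X\to X$ with relatively compact range such that*
$$\operatorname{fix}g=Z,\qquad\text{and}\qquad u-g(u)\in(0,\varepsilon]\,e\ \Longrightarrow\ u\in\Omega .$$

**Proof.** Define
$$k_n(u)=u+\Bigl(1-\frac{\|u-p_{n+1}\|}{\rho_n}\Bigr)_+(p_n-p_{n+1}).$$
This map is the identity plus a strict contraction, so it is injective. It sends $p_{n+1}$ to $p_n$ and fixes each point outside $B_n$. Consequently it maps $B_n$ into $B_n$.

Since $\rho_n\le\delta(p_{n+1})$, we have $\sup_{B_n}\delta\to0$, and $\Omega$ is bounded. On each set $\{\delta>r\}$, the composition $k_0\circ\cdots\circ k_n$ is therefore independent of $n$ for large $n$. This defines a continuous map $F:X\setminus Z\to X$, which is the identity outside $\Omega$ and maps $\Omega$ into $\Omega$.

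The map $F$ omits the value $p_0$. Indeed, $k_0\circ\cdots\circ k_n$ is injective and sends $p_{n+1}$ to $p_0$. So $F(u)=p_0$ would force $u=p_{n+1}$ for all large $n$, and hence $\delta(u)=0$.

Put $G=F-p_0$. Then $G$ has no zeros, and $u\mapsto u-G(u)$ is bounded and has finite dimensional range on each set $\{\delta>r\}$. Choose finite dimensional subspaces $Y_0\subseteq Y_1\subseteq\cdots$ such that
$$e\in Y_0,\qquad Z\subseteq Y_j+2^{-j}B,\qquad u-G(u)\in Y_j\ \text{ whenever }\delta(u)>2^{-j-1}.$$
There are continuous maps $r_j:X\to Y_j$ with $\|v-r_j(v)\|\le2\operatorname{dist}(v,Y_j)$. To obtain one, take the identity on $Y_j$, and glue locally constant choices on $X\setminus Y_j$ by a partition of unity.

Let $(\alpha_j)_{j\ge0}$ be a partition of unity on $X\setminus Z$ subordinate to the sets $\{\delta>1/2\}$ for $j=0$ and $\{2^{-j-1}<\delta<2^{-j+1}\}$ for $j\ge1$. At each point at most two indices are active, and they are consecutive. With $\eta=\min\{1,\delta\}$, define $H=0$ on $Z$ and
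$$H(u)=G(u)-(1-\eta(u))\sum_j\alpha_j(u)\,r_j(G(u)),\qquad u\notin Z .$$
Let $g(u)=u-H(u)$.

If $\alpha_j(u)>0$, then
$$\operatorname{dist}(G(u),Y_j)=\operatorname{dist}(u,Y_j)\le\delta(u)+2^{-j}\le3\delta(u).$$
Hence there is a constant $c$ such that, for $0<\delta(u)\le1$,
$$\|H(u)\|\le\delta(u)\|G(u)\|+6\delta(u)\le c\,\delta(u).$$
For $\delta(u)\ge1$ we have $g(u)=u-G(u)$. It follows that $g$ is continuous and bounded. By Lemma 2.2(iii) with $N=Z$, its range is relatively compact.

Next we check that
$$u\notin Z,\quad H(u)\in\mathbb Re\quad\Longrightarrow\quad H(u)=\eta(u)G(u). \tag{2}$$
Write $v=G(u)$, and choose $j$ with $\alpha_j(u)+\alpha_{j+1}(u)=1$. The definition of $H$ gives $v\in Y_{j+1}$, so $r_{j+1}(v)=v$. It then gives $\bigl(1-(1-\eta(u))\alpha_{j+1}(u)\bigr)v\in Y_j$. The coefficient is positive, so $v\in Y_j$ and $r_j(v)=v$. This proves (2).

By (2), $H$ has no zero outside $Z$. Thus $\operatorname{fix}g=Z$.

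Finally, suppose that $H(u)=se$ with $s>0$ and $u\notin\Omega$. By (2), $se=\eta(u)(u-p_0)$, so $u$ lies on the half-line $p_0+[0,\infty)e$. This half-line is closed and misses $Z$, so $\eta\ge\eta_0>0$ on it. Therefore
$$s\|e\|\ge\eta_0\operatorname{dist}(p_0,X\setminus B_0)>0 .$$
Any sufficiently small $\varepsilon$ has the required property. □

**Theorem 3.2.** *Let $X$ be a normed space and $\Phi$ be densely upper hemicontinuous on $X$. If $\Phi$ has a blow-up curve, then there are continuous maps $a_0,a_1:X\to X$ with relatively compact ranges such that $GQVI(\Phi,K)$ has no solution for $K(u)=[a_0(u),a_1(u)]$.*

**Proof.** Let $X_0$ be as in Definition 2.2. Let $\gamma$ be a blow-up curve, $Z$ the closure of its range, and $\delta=\operatorname{dist}(\cdot,Z)$. For each $v\in X_0$, the function $\sigma(\cdot,v)$ is bounded above on $Z$. Since $\mu$ is unbounded on $Z$, both $X$ and $X_0$ are infinite dimensional.

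*Step 1: a field of descent directions on $Z$.* By Lemma 2.1(iii) and compactness, there are $v_1,\dots,v_m\in X_0$ such that the open sets $U_i=\{\sigma(\cdot,v_i)<-1\}$ cover $Z$. Choose $h\in X_0$ outside their span, scaled so that $\sigma(\cdot,h)<1$ on $Z$. Choose $\ell\in X^*$ with $\ell(h)=1$ and $\ell(v_i)=0$ for all $i$.

Let $(\beta_i)$ be a partition of unity on $X$ subordinate to the sets $U_i\cup(X\setminus Z)$. Put $d_i=v_i+h$ and $d=\sum_i\beta_id_i$. Then $\ell(d(u))=1$ for all $u$, and
$$\sigma(z,d(z))<0,\qquad\forall z\in Z. \tag{3}$$

*Step 2: a chain of balls on which small perturbations reverse the sign.* For $w\in X_0$, consider the open set
$$U(w)=\{u\in X:\ \sigma(u,-d_i-w)<0\ \text{ for all }i\}.$$
Fix $M>0$ with $\sigma(z,-d_i)<M$ for all $z\in Z$ and all $i$. Put $\tau_k=1/(2k\|\ell\|_*)$. If $z\in Z$ and $\mu(z)>M/\tau_k$, Lemma 2.1(iii) gives $w\in X_0$ with $\|w\|=\tau_k$ and $\sigma(z,-w)<-M$. Then $z\in U(w)$. Hence each of the decreasing open sets
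$$\{\delta<1/k\}\cap\bigcup\{U(w):\ w\in X_0,\ \|w\|\le\tau_k\},\qquad k\ge1,$$
contains a tail of $\gamma$. Let $V_k$ be the component containing that tail, so that $V_{k+1}\subseteq V_k$.

By Lemma 2.2(ii), we can pick $q_k\in V_k\setminus Z$ and join $q_k$ to $q_{k+1}$ by a path in $V_k\setminus Z$. By compactness there is $\rho>0$ such that, for every point $p$ of this path, $B(p,2\rho)\subseteq U(w)\setminus Z$ for some $w\in X_0$ with $\|w\|\le\tau_k$. Choose finitely many successive points on the path, from $q_k$ to $q_{k+1}$, with consecutive distances less than $\rho$.

Concatenating these finite sequences over $k$, we get points $p_n$, radii $\rho_n$ and vectors $w_n$, $n\ge0$, such that
$$p_n\in B_n:=B(p_{n+1},\rho_n),\qquad B(p_{n+1},2\rho_n)\subseteq U(w_n)\setminus Z,$$
$$\delta(p_n)\to0,\qquad w_n\to0,\qquad|\ell(w_n)|\le1/2 .$$
Put $\Omega=\bigcup_nB_n$.

*Step 3: the perturbed field.* Define
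$$\varphi_n(u)=\min\Bigl\{1,\Bigl(2-\frac{\|u-p_{n+1}\|}{\rho_n}\Bigr)_+\Bigr\},\qquad w(u)=\frac{\sum_n\varphi_n(u)w_n}{\max\{1,\sum_n\varphi_n(u)\}} .$$
Each $\varphi_n$ is Lipschitz and vanishes on $Z$. Only finitely many of them are nonzero on a given set $\{\delta>r\}$. Moreover, for every $n_0$,
$$\|w(u)\|\le\sum_{n\le n_0}\varphi_n(u)\|w_n\|+\sup_{n>n_0}\|w_n\| .$$
So $w(u)\to0$ as $\delta(u)\to0$. Thus $w$ is continuous, and its range is relatively compact by Lemma 2.2(iii).

For $u\in\Omega$, the vector $d(u)+w(u)$ is a convex combination of vectors $d_i+w_n$ with $u\in U(w_n)$. Since $1/2\le\ell(d+w)\le3/2$, the field
$$\hat d=\frac{d+w}{\ell(d+w)}$$
is continuous, has relatively compact range and satisfies $\ell(\hat d)=1$. Together with (3), we obtain
$$\sigma(u,\hat d(u))<0\ \text{ on }Z,\qquad\sigma(u,-\hat d(u))<0\ \text{ on }\Omega. \tag{4}$$

*Step 4: the constraint map.* By Lemma 2.2(i), there is $e\notin R_{p_0}$ with $\ell(e)>0$, and we scale it so that $\ell(e)=1$. Take $g$ and $\varepsilon$ from Lemma 3.3. Let $\lambda(u)$ be the point of $[0,\varepsilon]$ nearest to $\ell(u-g(u))$, and put
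$$a_0(u)=g(u)+\lambda(u)\bigl(e-\hat d(u)\bigr),\qquad a_1(u)=a_0(u)+\varepsilon\hat d(u).$$
These maps are continuous with relatively compact ranges.

Suppose that $u\in K(u)$, say $u=a_0(u)+s\hat d(u)$ with $s\in[0,\varepsilon]$. Applying $\ell$ gives $\ell(u-g(u))=s$. Hence $\lambda(u)=s$ and
$$u-g(u)=se,\qquad K(u)=u+[-s,\varepsilon-s]\,\hat d(u).$$
If $s=0$, then $u\in Z$ and $u+\varepsilon\hat d(u)\in K(u)$. If $s>0$, then $u\in\Omega$ and $u-s\hat d(u)\in K(u)$. In both cases (4) shows that $u$ does not solve $GVI(\Phi,K(u))$. □

The pair $(X,K)$ of Theorem 3.2 is standard, and for $C=X$ projected solutions are ordinary solutions. Theorems 3.1 and 3.2 therefore give our main result.

**Theorem 3.3.** *Let $X$ be a normed space and $\Phi$ be densely upper hemicontinuous on $X$. The following are equivalent:*

(i) *$GQVI(\Phi,K)$ has a projected solution for every admissible pair $(C,K)$;*

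(ii) *$GQVI(\Phi,K)$ has a projected solution for every standard pair $(C,K)$;*

(iii) *$\Phi$ has no blow-up curve.*

Recall that $\Phi$ is quasimonotone if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in\Phi(x)$ and $y^*\in\Phi(y)$. For such operators the criterion becomes local.

**Corollary 3.1.** *Let $\Phi$ be densely upper hemicontinuous on $X$. If $\Phi$ is quasimonotone, the conditions of Theorem 3.3 hold if and only if $\Phi$ is locally bounded at every $b$ with $0\notin\Phi(b)$. If $\Phi$ is monotone, they hold if and only if $\Phi$ is locally bounded on $X$.*

**Proof.** Local boundedness away from the zeros makes $\mu$ bounded on every compact set free of zeros. This excludes blow-up curves.

Conversely, let $\Phi$ be quasimonotone. Suppose that $0\notin\Phi(b)$, $x_n\to b$, $x_n^*\in\Phi(x_n)$ and $\|x_n^*\|_*\to\infty$. The sequence $(x_n^*)$ is pointwise bounded on $X_0$. Hence $u_n^*=x_n^*/\|x_n^*\|_*$ tends to $0$ pointwise on $X_0$, and so on $X$.

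Choose $d\in X_0$ such that the open set $U=\{\sigma(\cdot,d)<-1\}$ contains $b$. Choose $t>0$ with $a=b+td\in U$. Put $H_n=\{y:\langle u_n^*,y-x_n\rangle>0\}$. For $y\in H_n\cap U$ and $y^*\in\Phi(y)$, we have $\langle y^*,y-x_n\rangle\ge0$ and $\langle y^*,b-a\rangle>t$. Adding these inequalities gives
$$\mu(y)\bigl(\|y-a\|+\|b-x_n\|\bigr)>t. \tag{5}$$

Take unit vectors $v_n$ with $\langle u_n^*,v_n\rangle>3/4$. After passing to a subsequence, we may assume $|\langle u_{n+1}^*,v_n\rangle|<1/4$. Both $u_n^*$ and $u_{n+1}^*$ then exceed $1/4$ at $h_n=2v_n+v_{n+1}$. Since $\langle u_n^*,a-x_n\rangle\to0$, there are $t_n\to0$ with
$$y_n=a+t_nh_n\in H_n\cap H_{n+1}.$$
The polygonal curve through the points $y_n$ converges to $a$, and $[y_{n-1},y_n]\subseteq H_n$. The set $U$ contains no zero of $\Phi$, so by (5) a tail of this curve is a blow-up curve. This proves the first assertion.

Now let $\Phi$ be monotone and satisfy the conditions of Theorem 3.3. If every point is a zero, monotonicity gives $\Phi\equiv\{0\}$. Otherwise, by the first assertion, $\Phi$ is bounded on some ball $b+rB$. Fix $y\in X$, and let $\|x-y\|\le r/4$ and $x^*\in\Phi(x)$. Monotonicity, tested at the points of $b+rB$ and at $2y-b$, gives
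$$\langle x^*,x-b\rangle\ge r\|x^*\|_*-c,\qquad\langle x^*,x-2y+b\rangle\ge-c,$$
with $c$ independent of $x$ and $x^*$. Adding them yields $\|x^*\|_*\le4c/r$. □

We now compare these results with earlier work.

- The method of extending a selection from a closed fixed point set appears in Cubiotti [18] and is used in [1,9]. The set $E$ and the assumption that it is closed appear, in $\mathbb R^n$, in Cotrina and Zúñiga [4, Theorem 4.1]. Lemmas 3.1 and 3.2 adapt these ideas.
- Theorem A and its self-map counterpart [9, Theorem 5] rely on the boundedness of $\Phi$ on compact sets. The same boundedness follows from the norm upper semicontinuity and norm-compact values assumed in [6,7], and in the normed case of [10]. Theorem 3.1 does not require it.
- Theorem 3.3 of [1] allows values in $\mathcal D(X)$ when $X$ is a uniformly convex Banach space, $C$ is closed and convex, and $\operatorname{fix}(K\circ P_C)$ is closed. Those pairs are admissible. Proposition 3.1 thus contains both that theorem and Theorem A.
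- A monotone operator defined on a whole Banach space is locally bounded [19,20]. In an arbitrary normed space, Corollary 3.1 shows that, within our class of monotone operators, this property is equivalent to solvability for all admissible constraints.

The following example shows that the curves in Theorem 3.3 can be replaced neither by sequences nor by convergent curves.

**Example 3.1.** Let $X$ be $\ell_2$ or its subspace $c_{00}$, and let $X_0=c_{00}$. Let $\psi:(0,\infty)\to c_{00}$ equal $e_1$ on $(0,1]$, satisfy $\psi(n)=ne_n$ for $n\ge1$, and be affine on each $[n,n+1]$. Then $\|\psi(t)\|\to\infty$. Given a continuous $\varphi:\{y_0>0\}\to[0,1]$, define
$$\Phi(y)=\begin{cases}e_0+\varphi(y)\,\psi(1/y_0)&\text{if }y_0>0,\\ e_0&\text{if }y_0\le0.\end{cases}$$
This operator has continuous coordinates and no zeros. For $X=c_{00}$ it is norm-to-weak\* continuous.

(i) Let $\varphi(y)=|\sin(1/y_0)|$. Then $\Phi$ is unbounded on $[0,e_0]$. On a connected set where $\mu>1$, however, $1/y_0$ stays between two consecutive multiples of $\pi$, so $\mu$ is bounded there. There is no blow-up curve, and every admissible problem has a projected solution.

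(ii) Let $\varphi(y)=(1-2|y_1-\sin(1/y_0)|)_+$. Then $\gamma(t)=(t+1)^{-1}e_0+\sin(t+1)\,e_1$ is a blow-up curve, so some standard problem has no projected solution. Along any blow-up curve we have $1/y_0\to+\infty$ and, eventually, $|y_1-\sin(1/y_0)|<1/2$. Hence no blow-up curve converges.

## 4. Projected solutions and barrelled spaces

A normed space is *barrelled* if and only if every pointwise bounded subset of its dual is norm bounded. Incomplete examples include the dense hyperplanes of Banach spaces and the finitely valued sequences with the supremum norm. On the other hand, a Banach space equipped with a strictly weaker norm is never barrelled; an example is $H^1(0,1)$ with the $L^2$ norm. We refer to [21] for these facts.

A linear map $A:X\to X^*$ is symmetric if $\langle Ax,h\rangle=\langle Ah,x\rangle$ for all $x,h\in X$. Such a map is automatically norm-to-weak\* continuous.

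**Lemma 4.1.** *Suppose that $X$ is not barrelled, and let $b\in X$ and $\ell\in X^*$ satisfy $\ell(b)=1$. There is a linear, symmetric and monotone map $A:X\to X^*$ with $Ab=0$ such that $q(x)=\langle Ax,x\rangle$ is lower semicontinuous and the following holds. For each $\kappa>0$ there is a $\kappa$-Lipschitz curve $v:\mathbb R\to\ker\ell$, zero on $(-\infty,0]$ and constant on $[1,\infty)$, with*
$$q(v(t))\ge3,\qquad\forall t>0 .$$

**Proof.** Take a pointwise bounded sequence $(f_n)$ in $X^*$ that is unbounded in norm. Replacing $f_n$ by $f_n-f_n(b)\ell$ and passing to a subsequence, we may assume $f_n(b)=0$ and $\|f_n\|_*\ge4^n$. Put $u_n^*=f_n/\|f_n\|_*$ and
$$Ax=\sum_{n\ge1}2^n\langle u_n^*,x\rangle\,u_n^* .$$
The series converges in the Banach space $X^*$, because $|\langle u_n^*,x\rangle|\le4^{-n}\sup_k|f_k(x)|$. The map $A$ is linear and symmetric, and $Ab=0$. The form $q(x)=\sum_n2^n\langle u_n^*,x\rangle^2$ is nonnegative, lower semicontinuous and unbounded on $B$.

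Since $q(x-\ell(x)b)=q(x)$, the form is also unbounded on $B\cap\ker\ell$. So there are $v_n\in\ker\ell$, $n\ge0$, with $q(v_n)=6$ and $\|v_n\|\le2^{-n}\kappa/3$. Choose their signs successively so that $\langle Av_n,v_{n+1}\rangle\ge0$. Then, for $\theta\in[0,1]$,
$$q(\theta v_n+(1-\theta)v_{n+1})\ge6\bigl(\theta^2+(1-\theta)^2\bigr)\ge3 .$$
Put $v(2^{-n})=v_n$, interpolate affinely, and extend as in the statement. Every slope has norm at most $\kappa$. □

**Proposition 4.1.** *Suppose that $X$ is not barrelled, and let $\|b\|=1$. There is a linear, symmetric and monotone $\Phi:X\to X^*$ with the following property. For each $\kappa\in(0,1/4)$ there is a segment-valued map $K:X\rightrightarrows X$, with compact range and $\kappa$-Lipschitz for the Hausdorff distance, such that for every $x\in X$ the problem $GVI(\Phi,K(x))$ has a unique solution $y$, and*
$$\|x-y\|>1/4,\qquad\operatorname{dist}(y,[0,b])\le\kappa .$$
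*In particular, $GQVI(\Phi,K|_C)$ has no projected solution for any set $C\supseteq[0,b]$.*

**Proof.** Choose $\ell\in X^*$ with $\ell(b)=\|\ell\|_*=1$. With $A$ and $v$ from Lemma 4.1, put
$$\Phi(y)=Ay+\ell(y)\ell,\qquad K(x)=\bigl[\,v(\tfrac12-\ell(x)),\ b\,\bigr].$$
The map $K$ is $\kappa$-Lipschitz, and its range is the compact set $\bigcup_{0\le t\le1}[v(t),b]$. Since $\|v(t)\|\le\kappa$, this range lies within $\kappa$ of $[0,b]$.

The solutions of $GVI(\Phi,K(x))$ are the minimizers over $K(x)$ of the convex quadratic function $f=q+\ell^2$. Write $v=v(\frac12-\ell(x))$ and $y=sb+(1-s)v$. Then $\ell(y)=s$ and
$$f(y)=s^2+(1-s)^2q(v),$$
which is minimal exactly at $s=q(v)/(1+q(v))$. If $\ell(x)\ge1/2$, then $s=0$. If $\ell(x)<1/2$, then $s\ge3/4$. In both cases $\|x-y\|\ge|\ell(x)-s|>1/4$. □

**Theorem 4.1.** *For a normed space $X$, the following are equivalent:*

(i) *$X$ is barrelled;*

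(ii) *$GQVI(\Phi,K)$ has a projected solution whenever $(C,K)$ is admissible and $\Phi$ is norm-to-weak\* upper semicontinuous on $K(C)$ with nonempty weak\*-compact convex values;*

(iii) *the statement of Theorem A holds in $X$;*

(iv) *the statement of Theorem A holds in $X$ when $C$ is a segment, $K$ is a segment-valued contraction, and $\Phi$ is linear, symmetric and monotone.*

**Proof.** For data as in (ii), the set $L\subseteq K(C)$ is compact, so $\Phi(L)$ is pointwise bounded. If $X$ is barrelled, $\Phi(L)$ is norm bounded and Proposition 3.1 applies. Thus (i) implies (ii). The implications (ii)⇒(iii)⇒(iv) are immediate. Proposition 4.1 with $C=[0,b]$ shows that (iv) implies (i). □

Barrelledness also determines which spaces of test vectors suffice for every operator. This applies in particular when $X$ is complete.

**Corollary 4.1.** *Let $X_0$ be a dense subspace of a normed space $X$. The conditions of Theorem 3.3 hold for every operator that is $X_0$-upper hemicontinuous on $X$ if and only if $X_0$ is barrelled.*

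**Proof.** Identify $X_0^*$ with $X^*$. Such an operator maps compact sets to sets that are pointwise bounded on $X_0$. If $X_0$ is barrelled, these sets are norm bounded, so there is no blow-up curve.

Otherwise, apply Lemma 4.1 in $X_0$ with $\kappa=1$, and define $\Phi(y)=\ell+Av(\ell(y))$ for $y\in X$. For $h\in X_0$, the function
$$\langle\Phi(y),h\rangle=\ell(h)+\langle Ah,v(\ell(y))\rangle$$
is continuous in $y$. It equals $1$ for $h=b$, so $\Phi$ has no zeros. For $s>0$ we have $\|Av(s)\|_*\ge q(v(s))/\|v(s)\|\ge3/s$. Hence $\gamma(t)=b/(1+t)$ is a blow-up curve. □

## 5. Projected solutions for quasioptimization problems

Given $f:X\to\mathbb R$, a point $x\in C$ is a projected solution of $QOP(f,K)$ if $x\in P_C(y)$ for some minimizer $y$ of $f$ over $K(x)$. In [1, Theorem 4.2], existence is deduced from Theorem A for standard pairs in Banach spaces and continuous quasiconvex $f$. That result needs no assumption on the normed space. Barrelledness reappears when continuity is relaxed.

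**Theorem 5.1.** *Let $X$ be a normed space.*

(i) *If $f$ is continuous and quasiconvex, then $QOP(f,K)$ has a projected solution for every admissible pair.*

(ii) *The same conclusion holds for all lower semicontinuous convex functions $f:X\to\mathbb R$ if and only if $X$ is barrelled.*

**Proof.** (i) Suppose that there is no projected solution. For each $\xi=(x,y)\in E$ there is then a feasible field $s_\xi$ with $f(y+s_\xi(\xi))<f(y)$. By continuity, this inequality persists near $\xi$. A finite partition of unity and the quasiconvexity of $f$ give a feasible field $s$ with $f(y+s(x,y))<f(y)$ on all of $E$. This field has no zero, contrary to Lemma 3.1.

(ii) On a barrelled space, a finite lower semicontinuous convex function is continuous [22, Chapter I, Corollary 2.5], so (i) applies. If $X$ is not barrelled, take $C=[0,b]$ together with $K$ and $f=q+\ell^2$ from the proof of Proposition 4.1. □

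## 6. Conclusions

Of the three uses of completeness in the proof of Theorem A, only uniform boundedness is needed: the theorem holds precisely in the barrelled normed spaces. For a single densely upper hemicontinuous operator, boundedness can be weakened further to the absence of blow-up curves, and this condition is necessary.

The criterion concerns solvability for all admissible pairs. For a prescribed pair it is only sufficient, and the counterexample of Theorem 3.2 uses $C=X$. We do not know an exact condition on a general operator when $C$ is prescribed and only $K$ varies.
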